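# A Short Proof of Stability and Competitiveness for Black-Box Policies with Model-Based Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yang, Qu, Lin, Low and Wierman blend a black-box policy with a linear quadratic regulator to control a linear system with an unknown Lipschitz residual. Their main theorem states that the blend is exponentially stabilizing, and that it is competitive if the black box is nearly optimal. We derive this theorem from a one-step contraction and a single inequality for the cost of a trajectory. The proof takes no derivatives and uses no auxiliary control problem. It needs fewer hypotheses than the original and gives a competitive ratio that tends to 1 as the errors vanish.

***Keywords:*** black-box policy, nonlinear control, stability, competitive ratio

## 1 Introduction

A pre-trained controller may perform well and still come with no guarantee, while a controller designed for a rough linear model is easy to certify. Li et al. [1] combine the two for the system

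$$
x_{t+1}=\underbrace{Ax_t+Bu_t}_{\text{known}}+\underbrace{f_t(x_t,u_t)}_{\text{unknown}},\qquad t\ge 0. \tag{1}
$$

Their *adaptive $\lambda$-confident policy* starts with the black box and shifts weight toward the linear quadratic regulator (LQR) of $(A,B)$, by at least a step size $\alpha$ each round.

The analysis in [1] runs through five lemmas and two intermediate theorems. Its hardest step differentiates the Bellman equation of the nonlinear problem and bounds products of Jacobians along optimal trajectories. This raises a question:

*Can the same guarantees be obtained just by comparing the costs of trajectories?*

**Contributions.** We show that they can. Let $C_\ell$ be the Lipschitz constant of the residuals, and let $\varepsilon$ be the error of the black box relative to an optimal policy.

**Theorem (Informal).** *If $C_\ell$ is below the stability threshold of [1], then (a) the adaptive policy is exponentially stabilizing for every $\varepsilon$, with a bound that improves as the confidence decreases, and (b) for small $\varepsilon$ its competitive ratio satisfies*

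$$
\mathsf{CR}(\varepsilon)\le\frac{1+O(C_\ell)}{1-O(\varepsilon^2)}.
$$

Theorems 1 and 2 make this explicit. Corollary 1 deduces the main theorem of [1], namely Theorems 2 and 3 there, over its whole parameter range.

The proof rests on one observation. Up to a relative error $O(C_\ell)$, the cost of *any* finite-cost trajectory is the nominal optimal cost plus the energy of its deviations from the LQR. We apply this to the LQR, to an optimal trajectory and to the algorithm.

| Step | In [1] | Here |
|---|---|---|
| Optimal policy is near the LQR | Differentiated Bellman equation | Subtract two cost estimates |
| Stability | Telescoping over hybrid trajectories | One-step contraction |
| Competitive ratio | Auxiliary linear problem, regret expansion, separate lower bound on the optimum | The same cost estimate |

The first step gives a distance $O(\sqrt{C_\ell})$, where the intermediate Theorem 4 of [1] states $O(C_\ell)$. The weaker estimate suffices because the distance enters the cost only through its square.

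**Related work.**

*Learning-augmented control.* The model, the policy and the target theorem are due to [1]. All numbering and comparisons refer to that arXiv text. We have not examined the journal version [2], and we know of no other proof. Confidence parameters are also used for linear systems in [3] and for smooth finite-horizon problems in [4].

*Classical tools.* Completing the square with the Riccati equation is standard [5]. It also underlies the cost characterization of Yu et al. [6, Lemma 13], which [1] generalizes. The norm in our Lemma 1 is the construction of Rota and Strang [7].

*Optimal control under model mismatch.* The closest argument to ours is that of Lin et al. [8, Theorems 4.1 and 4.4]. They use Cauchy–Schwarz to charge the mismatch to the running cost, and they bound the integrated squared gap between the nominal and optimal controllers. Their setting is continuous time with $C^2$ value functions. Our Lemmas 2 and 3 are discrete-time relatives that need no smoothness. Moldenhauer et al. [9] treat proportional mismatch by relaxed dynamic programming. Both works study the controller designed for the nominal model.

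## 2 Background and Model

States lie in $\mathbb R^n$ and actions in $\mathbb R^m$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm. A trajectory of (1) has cost

$$
J=\sum_{t\ge0}\big(x_t^\top Qx_t+u_t^\top Ru_t\big). \tag{2}
$$

We keep the two standing assumptions of [1].

**Assumption 1.** Every $f_t$ is $C_\ell$-Lipschitz on $\mathbb R^{n+m}$, and $f_t(0,0)=0$.

**Assumption 2.** $(A,B)$ is stabilizable, and $Q,R\succeq\sigma I$ with $\sigma>0$.

**Model-based advice.** We use one standard fact [10]. Under Assumption 2 there is a matrix $P\succeq0$ with

$$
P=Q+A^\top PA-K^\top HK,\qquad H:=R+B^\top PB,\qquad K:=H^{-1}B^\top PA, \tag{3}
$$

such that $F:=A-BK$ has spectral radius below 1. Note that $H\succeq\sigma I$. The LQR is $\overline\pi(x)=-Kx$. Fix $C_F\ge1$ and $\rho\in(0,1)$ with $\|F^t\|\le C_F\rho^t$ for all $t\ge0$, and put

$$
\overline C:=C_\ell(1+\|K\|),\qquad \gamma:=\rho+C_F\overline C.
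$$

The stability hypothesis of [1] is exactly $\gamma<1$.

**Black-box policy.** Let $\pi_t^*(x)$ be the first action of a minimum-cost trajectory that starts from $x$ at time $t$. The black box $\widehat\pi$ is assumed to be *$\varepsilon$-consistent*, meaning that $\|\widehat\pi(x)-\pi_t^*(x)\|\le\varepsilon\|x\|$ for all $x$ and $t$.

**Performance metrics.** Let $\mathsf{ALG}$ and $\mathsf{OPT}$ be the algorithm's cost and the minimum cost from $x_0\neq0$. The *competitive ratio* $\mathsf{CR}(\varepsilon)$ is the supremum of $\mathsf{ALG}/\mathsf{OPT}$ over the residuals and black boxes allowed above.

## 3 Warm-up: No Residual

Call $v:=u+Kx$ the *deviation* of the action $u$ from the LQR. By (3), $B^\top PA=HK$ and $Q+A^\top PA=P+K^\top HK$. Expanding both sides therefore verifies

$$
x^\top Qx+u^\top Ru=x^\top Px-(Ax+Bu)^\top P(Ax+Bu)+v^\top Hv. \tag{4}
$$

If $f_t\equiv0$, this telescopes along any finite-cost trajectory to $J=x_0^\top Px_0+\sum_t v_t^\top Hv_t$. The LQR is then optimal, so any convex combination of $\widehat\pi$ and $\overline\pi$ has $\|v_t\|\le\varepsilon\|x_t\|$. If its cost is finite, then

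$$
\mathsf{ALG}\le\mathsf{OPT}+\frac{\|H\|\varepsilon^2}{\sigma}\,\mathsf{ALG}.
$$

The general proof is this calculation with one error term added.

## 4 Adaptive $\lambda$-confident Control

Algorithm 1 of [1] has a step size $\alpha>0$ and starts with $\lambda_0=1$. At each time $t\ge1$ it keeps $\lambda_t=\lambda_{t-1}$ if $x_t=0$. Otherwise it receives an arbitrary proposal $\lambda'$ and sets $\lambda_t=\max\{0,\min\{\lambda',\lambda_{t-1}-\alpha\}\}$. It plays

$$
u_t=\lambda_t\widehat\pi(x_t)+(1-\lambda_t)\overline\pi(x_t). \tag{5}
$$

Let $\lambda:=\lim_t\lambda_t$, and let $t_0$ be the first time at which $\lambda_t=0$ or $x_t=0$. The update rule gives $t_0\le N:=\lceil1/\alpha\rceil$.

### 4.1 Theoretical guarantees

Let $\Lambda$ be the least number such that the LQR, started from any $x$ at any time, costs at most $\Lambda\|x\|^2$ for all residuals satisfying Assumption 1. When $\gamma<1$, Lemma 1 gives $\Lambda\le C_F^2\|Q+K^\top RK\|/(1-\gamma^2)$. Define

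$$
b:=C_F(\|B\|+C_\ell),\qquad \theta:=\frac{\|P\|\,C_\ell(2+C_\ell)}{\sigma},\qquad d:=\sqrt{\frac{2\theta\Lambda}{\sigma}}. \tag{6}
$$

**Stability.** The first result places no restriction on $\varepsilon$. It is proved in Appendix B.

**Theorem 1.** *Suppose $\gamma<1$, and let $\nu:=b(\varepsilon+d)$. For all $t\ge0$,*

$$
\|x_t\|\le C_F\,\gamma^t\,\|x_0\|\prod_{0\le s<\min\{t,t_0\}}\Big(1+\frac{\lambda_s\nu}{\gamma}\Big). \tag{7}
$$

**Competitiveness.** Put $q:=2\|H\|\varepsilon^2/\sigma$ and $\beta:=\theta+2\|H\|d^2/\sigma$. Both $\theta$ and $\beta$ are $O(C_\ell)$ as $C_\ell\to0$. The second result is proved in Appendix C.

**Theorem 2.** *Suppose $\gamma<1$ and $q<1$. Then*

$$
\mathsf{CR}(\varepsilon)\le\frac{1+\theta+\beta M}{1-q}, \tag{8}
$$

*where $M$, given in (16), depends only on the system parameters, $C_\ell$ and $\alpha$, and is nondecreasing in $C_\ell$. If $q+\beta<1$, then also*

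$$
\mathsf{CR}(\varepsilon)\le\frac{1+\theta}{1-q-\beta}. \tag{9}
$$

### 4.2 Recovering the original statement

The main theorem of [1] assumes

$$
\gamma<1,\qquad C_\ell<\min\{1,C_a^{\mathsf{sys}},C_c^{\mathsf{sys}}\},\qquad
0<\varepsilon<\min\Big\{\frac{\sigma}{2\|H\|},\frac{1/C_F-C_a^{\mathsf{sys}}C_\ell}{C_\ell+\|B\|}\Big\}, \tag{10}
$$

with positive constants recalled in Appendix D. The condition $\gamma<1$ is not repeated in the statement of Theorem 3 of [1], but it appears in that theorem's proof and in the combined hypothesis stated after it. As in [1], let

$$
\mu:=b\varepsilon+C_FC_a^{\mathsf{sys}}C_\ell,\qquad
\overline{\mathsf{CR}}_{\mathrm{model}}:=\frac{2\max\{2,\|A\|,\|B\|\}}{\sigma}\Big(\frac{C_F\|P\|}{1-\rho}\Big)^2.
$$

**Corollary 1 (Theorems 2 and 3 of [1]).** *Suppose $\gamma<1$.*

*(a) The policy is exponentially stabilizing. Outside the degenerate case $\mu=0$,*

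$$
\|x_t\|=O\big((\mu/\gamma)^{t_0}\gamma^t\big)\|x_0\|. \tag{11}
$$

*(b) If $\varepsilon<\sigma/(2\|H\|)$, and in particular under (10),*

$$
\mathsf{CR}(\varepsilon)\le(1-\lambda)\overline{\mathsf{CR}}_{\mathrm{model}}+O\Big(\frac1{1-2\|H\|\varepsilon/\sigma}\Big)+O(C_\ell\|x_0\|). \tag{12}
$$

*The middle term alone is already an upper bound.*

*Proof.* (a) The product in (7) is at most $(1+\nu/\gamma)^{t_0}$, and $t_0\le N$. Since $\nu\le\mu+bd$,

$$
1+\frac\nu\gamma\le\frac\mu\gamma\Big(1+\frac{\gamma+bd}{\mu}\Big).
$$

So (11) holds with constant $C_F(1+(\gamma+bd)/\mu)^N$.

(b) Since $\|H\|\ge\sigma$, we have $\varepsilon<1/2$ and hence $q\le2\|H\|\varepsilon/\sigma<1$. Now (8) gives the middle term with constant $1+\theta+\beta M$. The other terms are nonnegative. ∎

**The hidden constants.** Neither constant depends on $t$, $x_0$, the particular residuals, the particular black box or the proposals $\lambda'$. The constant in (12) is also independent of $\varepsilon$, and under (10) it is bounded uniformly in $C_\ell$.

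The constant in (11) depends on $\mu$, and both depend on $\alpha$. Appendix D shows that the original statements would be false without these dependences. For weak nonlinearity, (9) does remove $\alpha$. For example, $\varepsilon<\sigma/(2\|H\|)$ and $\beta\le1/4$ give $q<1/2$, so $\mathsf{CR}(\varepsilon)\le5$ for every step size.

## 5 Concluding Remarks

Both guarantees follow without any regularity of the optimal value function. Apart from the existence of optimal trajectories, the proofs use Assumption 1 only through the growth bound $\|f_t(x,u)\|\le C_\ell\|(x,u)\|$. It would be interesting to find the exact range of $C_\ell$ in which the competitive ratio stays bounded as $\alpha\to0$.

## References

[1] T. Li, R. Yang, G. Qu, Y. Lin, S. Low, A. Wierman. Equipping black-box policies with model-based advice for stable nonlinear control. arXiv:2206.01341, 2022.

[2] T. Li, R. Yang, G. Qu, Y. Lin, A. Wierman, S. H. Low. Certifying black-box policies with stability for nonlinear control. *IEEE Open Journal of Control Systems* 2, 2023.

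[3] T. Li, R. Yang, G. Qu, G. Shi, C. Yu, A. Wierman, S. H. Low. Robustness and consistency in linear quadratic control with untrusted predictions. arXiv:2106.09659, 2021.

[4] T. Li. Learning-augmented control: Adaptively confidence learning for competitive MPC. arXiv:2507.14595, 2025.

[5] K. J. Åström. *Introduction to Stochastic Control Theory.* Academic Press, 1970.

[6] C. Yu, G. Shi, S.-J. Chung, Y. Yue, A. Wierman. Competitive control with delayed imperfect information. arXiv:2010.11637, 2020.

[7] G.-C. Rota, G. Strang. A note on the joint spectral radius. *Indagationes Mathematicae* 22, 379–381, 1960.

[8] Y. Lin, Z. Duan, T. Li, N. Bai, Z. Sun. Characterizing robustness in nonlinear optimal control: From stability to optimality. arXiv:2607.07570, 2026.

[9] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, M. Granzotto. Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality. arXiv:2604.08521, 2026.

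[10] P. Lancaster, L. Rodman. *Algebraic Riccati Equations.* Oxford University Press, 1995.

## A Useful Lemmas

Along a trajectory, write $v_t:=u_t+Kx_t$ and $w_t:=f_t(x_t,u_t)$. Assumption 1 is invariant under time shifts, so Lemmas 1 and 2 apply from any starting time.

Define the norm $|x|_F:=\sup_{j\ge0}\rho^{-j}\|F^jx\|$. It satisfies $\|x\|\le|x|_F\le C_F\|x\|$ and $|Fx|_F\le\rho|x|_F$.

**Lemma 1 (Contraction).** *Every trajectory satisfies*

$$
|x_{t+1}|_F\le\gamma|x_t|_F+b\|v_t\|. \tag{13}
$$

*If $\gamma<1$, then $\Lambda\le C_F^2\|Q+K^\top RK\|/(1-\gamma^2)$.*

*Proof.* We have $x_{t+1}=Fx_t+Bv_t+w_t$ and $\|w_t\|\le\overline C\|x_t\|+C_\ell\|v_t\|$. The triangle inequality gives (13). The LQR has $v_t=0$, so $\|x_t\|\le C_F\gamma^t\|x_0\|$. Summing its stage costs $x_t^\top(Q+K^\top RK)x_t$ bounds $\Lambda$. ∎

In particular, optimal trajectories exist when $\gamma<1$. A minimizing sequence is bounded in $\ell^2$, so a subsequence converges coordinatewise. The limit obeys (1) by continuity and is optimal by Fatou's lemma.

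**Lemma 2 (Cost of a trajectory).** *Every trajectory of finite cost $J$ satisfies*

$$
(1-\theta)J\;\le\;x_0^\top Px_0+\sum_{t\ge0}v_t^\top Hv_t\;\le\;(1+\theta)J. \tag{14}
$$

*Proof.* We have $\sum_t\|(x_t,u_t)\|^2\le J/\sigma$. Hence $x_t\to0$ and $\sum_t\|w_t\|^2\le C_\ell^2J/\sigma$. Substitute $Ax_t+Bu_t=x_{t+1}-w_t$ into (4) and sum over $t$:

$$
J=x_0^\top Px_0+\sum_{t\ge0}v_t^\top Hv_t+\sum_{t\ge0}(2x_{t+1}-w_t)^\top Pw_t.
$$

By Cauchy–Schwarz, the last sum has absolute value at most $\|P\|(2C_\ell+C_\ell^2)J/\sigma=\theta J$. ∎

## B Stability Analysis

**Lemma 3.** *If $\gamma<1$, then $\|\pi_t^*(x)+Kx\|\le d\|x\|$ for all $t$ and $x$.*

*Proof.* Start from $x$ at time $t$. The optimal cost $J^*$ and the LQR cost $\overline J$ satisfy $J^*\le\overline J\le\Lambda\|x\|^2$. Apply (14) to the optimal trajectory, keeping only its first deviation. Apply it also to the LQR, which has no deviations. This gives

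$$
x^\top Px+\sigma\|\pi_t^*(x)+Kx\|^2\le(1+\theta)\overline J,\qquad x^\top Px\ge(1-\theta)\overline J.
$$

Subtracting, $\sigma\|\pi_t^*(x)+Kx\|^2\le2\theta\overline J\le2\theta\Lambda\|x\|^2$. ∎

**Proof of Theorem 1.** By (5), $v_t=\lambda_t(\widehat\pi(x_t)+Kx_t)$. Consistency and Lemma 3 give

$$
\|v_t\|\le\lambda_t(\varepsilon+d)\|x_t\|. \tag{15}
$$

Then (13) yields $|x_{t+1}|_F\le(\gamma+\lambda_t\nu)|x_t|_F$. From time $t_0$ on, either $\lambda_t$ stays zero or $x_t$ stays zero. In both cases $v_t=0$, so the factor can be taken to be $\gamma$. Multiplying the factors and using $\|x\|\le|x|_F\le C_F\|x\|$ proves (7). ∎

## C Competitive Ratio Analysis

**Proof of Theorem 2.** We first obtain a crude bound. Since $q<1$ and $\|H\|\ge\sigma$, we have $\varepsilon<1$. So (7) and (15) give

$$
\|x_t\|\le C_F\big(1+b(1+d)\big)^N\|x_0\|,\qquad \|u_t\|\le(\|K\|+1+d)\|x_t\|.
$$

There are at most $N$ steps before $t_0$. From $t_0$ on, the algorithm follows the LQR and pays at most $\Lambda\|x_{t_0}\|^2$. As $\mathsf{OPT}\ge\sigma\|x_0\|^2$, we get $\mathsf{ALG}\le M\cdot\mathsf{OPT}<\infty$, where

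$$
M:=\frac{C_F^2\big(1+b(1+d)\big)^{2N}}{\sigma}\Big(N\|Q\|+N\|R\|(\|K\|+1+d)^2+\Lambda\Big). \tag{16}
$$

This is nondecreasing in $C_\ell$ because $b$, $\theta$ and $\Lambda$ are.

Now (14) for the optimal trajectory gives $x_0^\top Px_0\le(1+\theta)\mathsf{OPT}$. For the algorithm, (15) and $\sum_t\|x_t\|^2\le\mathsf{ALG}/\sigma$ give

$$
\sum_{t\ge0}v_t^\top Hv_t\le\frac{2\|H\|(\varepsilon^2+d^2)}{\sigma}\,\mathsf{ALG}.
$$

Inserting both bounds into (14) for the algorithm, we obtain

$$
\mathsf{ALG}\le(1+\theta)\,\mathsf{OPT}+(q+\beta)\,\mathsf{ALG}.
$$

Rearranging proves (9). Bounding $\beta\,\mathsf{ALG}$ by $\beta M\,\mathsf{OPT}$ before rearranging proves (8). ∎

## D Supplementary Results on the Constants

The proofs above do not use this appendix. It supports the remarks following Corollary 1.

### D.1 Uniformity in $C_\ell$

The constants of [1] are built from

$$
\begin{aligned}
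C_b^{\mathsf{sys}}&=\frac{2C_F^2\|P\|(\rho+\overline C)(\rho+1+\|K\|)}{1-(\rho+\overline C)^2}\sqrt{\frac{\|Q+K^\top RK\|}{\sigma}},\\
C_c^{\mathsf{sys}}&=\frac{\|H\|}{4\|PB\|+2\|P\|+C_b^{\mathsf{sys}}(\|B\|+1)\|B\|},\\
Z&:=\|PF\|+(1+\|K\|)(\|PB\|+\|P\|)+\tfrac12C_b^{\mathsf{sys}}\|B+I\|(1+\|F\|+\|K\|).
\end{aligned}
$$

The constant $C_a^{\mathsf{sys}}$ is printed as $\|H\|/(2C_FZ)$ in Appendix B.2 of [1] and as $2Z/\|H\|$ in its Theorem 4. Everything here holds for either version. In both, (10) implies $2C_FZC_\ell<\|H\|$.

Fix the system and let $C_\ell$ vary subject to (10), so that $\rho+\overline C\le\gamma<1$. If $\rho+\overline C$ approached 1, then $C_b^{\mathsf{sys}}$ would diverge while $C_\ell$ tended to a positive limit. This would violate $C_\ell<C_c^{\mathsf{sys}}$ if $B\ne0$, and $2C_FZC_\ell<\|H\|$ if $B=0$. Hence $1-\rho-\overline C$ is bounded below by a positive system constant.

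Let $S:=\sum_{j\ge0}\|F^j\|\le1+C_F\rho/(1-\rho)$. Since $\gamma<1$, we have $S\overline C\le\overline C+\rho$. Under the LQR, $x_t=F^tx_0+\sum_{s<t}F^{t-1-s}w_s$. The finite sum $X:=\sum_t\|x_t\|$ therefore satisfies $X\le S\|x_0\|+S\overline CX$, which gives

$$
\Lambda\le\frac{\|Q+K^\top RK\|\,S^2}{(1-\rho-\overline C)^2}.
$$

Thus, under (10), $1+\theta+\beta M$ is bounded in terms of the system parameters and $\alpha$ alone.

### D.2 The constant in (11) must depend on $\alpha$ and $\mu$

Take $n=m=1$, $A,B>0$, $C_\ell=0$, $C_F=1$, $\rho=F$ and $\widehat\pi(x)=(\varepsilon-K)x$. Then $\nu=\mu=B\varepsilon$ and $x_{t+1}=(\gamma+\lambda_t\mu)x_t$, so (7) is an equality.

Let $\lambda'=1$ before time $T$ and $\lambda'=0$ at time $T$. For small $\alpha$ we have $t_0=T$, and $x_T/(\mu^Tx_0)\to(1+\gamma/\mu)^T$ as $\alpha\to0$. This is unbounded in $T$. For $T=1$ and any $\alpha$, the ratio equals $1+\gamma/\mu$, which is unbounded as $\mu\to0$.

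### D.3 The constants in (12) must depend on $\alpha$

We give a fixed instance satisfying (10), with $\widehat\pi=\pi^*$, in which $\mathsf{ALG}/\mathsf{OPT}$ grows exponentially in $1/\alpha$.

*The instance.* Let $g(s)=\frac{s}{50}\cos(\pi\log_2|s|)$ with $g(0)=0$. Then $g(s/2)=-g(s)/2$, and $|g'|\le\frac1{50}\sqrt{1+(\pi/\ln2)^2}<\frac1{10}$ away from 0. Take $n=m=2$ and

$$
A=\tfrac45I,\quad B=0,\quad Q=I,\quad R=\operatorname{diag}(r,h),\quad \sigma=r=1600^{-2},\quad f_t(x,u)=\big(g(u^{(1)}),0\big).
$$

Here $K=0$, $C_F=1$, $\rho=4/5$, $C_\ell=1/10$ and $\gamma=9/10$. The number $Z$ does not depend on $h$, and we set $h=2Z$. Both versions of $C_a^{\mathsf{sys}}$ then equal 1, and $C_c^{\mathsf{sys}}\ge1$. So (10) holds for small $\varepsilon$.

Since $g(4s)=4g(s)$, we may choose $\pi^*$ time-invariant with $\pi^*(4x)=4\pi^*(x)$. We start on the first axis, which is invariant, and treat the state as a scalar. The optimal policy never uses the second input.

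*The optimal action.* Let $x\ne0$, and choose $j\in\mathbb Z$ with $40|x|\le4^j<160|x|$. As $g(\pm4^j)=\pm4^j/50$, some $s$ with $|s|\le160|x|$ solves $\frac45x+g(s)=0$. The optimal cost from $x$ is therefore at most $1.01x^2$. Hence the optimal action $s^*$ and its successor $y^*=\frac45x+g(s^*)$ satisfy

$$
|s^*|\le160|x|,\qquad |y^*|\le|x|/10.
$$

Also $y^*\ne0$. Otherwise $s^*\neq0$, and replacing $s^*$ by $(1-\eta)s^*$ would save $(2\eta-\eta^2)r(s^*)^2$ at a future cost of at most $1.01(\eta s^*/10)^2$. For small $\eta>0$ this contradicts optimality.

*The algorithm.* Let $\lambda'\equiv1/2$ and $\alpha\le1/2$. The first action is optimal, so $x_1\ne0$. Halving the optimal action at $x$ leads to the state $\frac45x+g(s^*/2)=\frac65x-\frac12y^*$. By induction, for $1\le t\le1+1/(320\alpha)$ we have $\lambda_t=\frac12-(t-1)\alpha$ and

$$
|x_{t+1}|\ge\Big(\frac65-\frac1{20}-\frac1{10}\cdot\frac{160}{320}\Big)|x_t|=1.1\,|x_t|.
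$$

Consequently,

$$
\frac{\mathsf{ALG}}{\mathsf{OPT}}\ge\frac{(x_1/x_0)^2}{1.01}\cdot1.21^{1/(320\alpha)}.
$$

The nonzero ratio $x_1/x_0$ is independent of $\alpha$ and is the same for all $x_0=4^{-k}$. So the term $O(C_\ell\|x_0\|)$ cannot absorb this growth, and the constant in the middle term of (12) must depend on $\alpha$.
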